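# Error Bounds and Metrically Regular Representations of Composite-convex Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a composite-convex inequality $f(g(x))\le 0$ with a local error bound can be rewritten so that its inner mapping becomes metrically regular. Assume that $g$ has a Lipschitz derivative. At an isolated solution the answer is affirmative in every Hilbert space: $f\circ g$ is convex in suitable $C^1$ coordinates. In an infinite-dimensional space $L^r$, $1<r<\infty$, this statement holds if and only if $r\le 2$. In $\mathbb R^n$ the coordinates are explicit and of class $C^{1,1}$, and in general they cannot be $C^2$. For an arbitrary solution set in $\mathbb R^n$, all residuals with an error bound can be so rewritten exactly when the Bouligand tangent cone is zero or has nonempty interior.

## 1 Introduction

The subject of this paper is the role of metric regularity for inequalities
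$$f(g(x))\le 0,$$
where $f$ is convex and $g$ is smooth. Since Hoffman's work [9], error bounds have served to estimate the distance to the solution set by the residual $[f(g(x))]_+$. Wei, Théra and Yao [17, Theorem 4.4] characterized them through Bouligand tangent cones and directional derivatives, under the assumption that $g$ is metrically regular. A dual characterization under the same assumption appears in [19, Theorem 3.4].

This assumption concerns the pair $(f,g)$, whereas an error bound concerns only the function $f\circ g$. For instance, it always fails for $\|g(x)\|\le0$ when there are more equations than unknowns. One may therefore turn the matter around: *does an error bound force the existence of another representation $F\circ G$ in which $G$ is metrically regular?* In finite dimensions this means that the function is convex after a $C^1$ change of variables.

Several earlier results bear on this question. In 1988 Jongen and Pallaschke [10], and in 1997 Agrachev, Pallaschke and Scholtes [1], studied normal forms of piecewise smooth functions up to homeomorphism. In 2018 Davis, Drusvyatskiy, MacPhee and Paquette [6] showed that subgradient methods behave near sharp minimizers of weakly convex functions as they do for convex ones. In 2024 Fatkhullin, He and Hu [8] took convexity in unknown coordinates ("hidden convexity") as a hypothesis and deduced gradient domination from it. In the same year Lytchak [13] described sets of positive reach, up to $C^{1,1}$ coordinates, near points whose tangent cone has maximal dimension. The closest result that we know is due to Boumal, Criscitiello and Rebjock [4], who proved in 2026 that smooth Polyak–Łojasiewicz functions are nonlinear least squares. Locally their argument rests on the Morse lemma, and so on a Hessian at the minimizer. In our setting there is no Hessian, and a $C^1$ change of variables must preserve every kink of the function.

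We show that an error bound at an isolated solution produces such coordinates, with no second-order or rank condition, in a class of spaces that includes all Hilbert spaces (Theorem 4.1). Among the infinite-dimensional spaces $L^r$, $1<r<\infty$, the exact range is $r\le2$ (Theorem 4.2). We then determine which tangent cones, and which directional derivatives, guarantee a metrically regular representation (Theorems 4.3 and 4.4).

Section 2 fixes notation and collects elementary facts. Section 3 constructs the changes of variables. Section 4 contains the main theorems, followed by examples on their hypotheses.

## 2 Preliminaries

Throughout, $\mathbb X\neq\{0\}$ is a real Banach space. We write $\mathbf B(x,\delta)$ for an open ball, $\mathbf d(x,S)$ for the distance to a set, and $\mathbf T^{\mathbf B}(S,x)$ for the Bouligand tangent cone. The inequality $\varphi(x)\le0$, with solution set $\mathbf S_\varphi$, has a *local error bound* at $\bar x\in \mathbf S_\varphi$ if, for some $\tau>0$,
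$$\mathbf d(x,\mathbf S_\varphi)\le\tau[\varphi(x)]_+\quad\text{for all $x$ near $\bar x$}.$$
A point $\bar x$ is a *sharp minimizer* if $\varphi(x)\ge\varphi(\bar x)+c\|x-\bar x\|$ near $\bar x$ for some $c>0$.

Let $\mathcal C(\bar x)$ be the class of functions that coincide near $\bar x$ with some $f\circ g$, where $g$ takes values in a Banach space and has a Lipschitz derivative, and $f$ is convex and continuous near $g(\bar x)$. If $\varphi\in\mathcal C(\bar x)$, then $[\varphi]_+\in\mathcal C(\bar x)$.

Put $\partial\varphi(x):=\nabla g(x)^*\partial f(g(x))$. On a ball around $\bar x$, the function $\varphi$ is Lipschitz and $\varphi'(x;h)=\max_{p\in\partial\varphi(x)}\langle p,h\rangle$. The subgradient inequality for $f$ gives $\kappa>0$ such that, on this ball,
$$\varphi(z)\ge\varphi(x)+\langle p,z-x\rangle-\kappa\|z-x\|^2\qquad\forall p\in\partial\varphi(x).\tag{2.1}$$
It follows that $\partial\varphi$ has closed graph and that $\varphi'(\cdot\,;h)$ is upper semicontinuous.

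**Definition 2.1.** A *regular representation* of $\varphi$ at $\bar x$ is an identity $\varphi=F\circ G$ near $\bar x$, where $G$ is a $C^1$ mapping into a Banach space, metrically regular around $\bar x$, and $F$ is convex and continuous near $G(\bar x)$. If moreover $G$ maps into $\mathbb X$, $G(\bar x)=0$ and $\nabla G(\bar x)=I$, we call $G$ a *convexifying chart*.

A $C^1$ mapping is metrically regular around $\bar x$ if and only if its derivative at $\bar x$ is surjective [14, Theorem 1.57].

**Lemma 2.1.** *Let $\varphi$ have a regular representation at $\bar x$. If $\dim\mathbb X<\infty$, or if $\bar x$ is a sharp minimizer, then $\varphi$ has a convexifying chart.*

**Proof.** Let $K:=\ker\nabla G(\bar x)$. Since $\varphi'(\bar x;\cdot)$ vanishes on $K$, sharpness gives $K=\{0\}$. In either case there is a bounded projection $P$ onto $K$. The mapping $x\mapsto(G(x),Px)$ has an invertible derivative at $\bar x$, and we compose it with an affine isomorphism. $\Box$

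**Definition 2.2.** We call $\mathbb X$ *smooth 2-convex* if it has an equivalent norm that is Fréchet differentiable off the origin, with derivative $j$, and that satisfies, for some $\alpha\in(0,1]$,
$$\|x+h\|^2\ge\|x\|^2+2\|x\|\langle j(x),h\rangle+\alpha\|h\|^2\qquad\forall x,h\in\mathbb X.\tag{2.2}$$
Here $j(0):=0$. In such a space we always use this norm.

These spaces are uniformly convex, hence reflexive. They include Hilbert spaces and, by [2], the spaces $L^r$ with $1<r\le2$.

The last lemma of this section allows convexity to be tested from one side.

**Lemma 2.2.** *Let $\gamma$ be continuous on an open interval. Suppose that for every $t_0$ there are $a$ and $C$ such that $R(t):=\gamma(t_0+t)-\gamma(t_0)-at$ satisfies $R(t)\ge-Ct^2$ for small $|t|$, and $R(t)\ge0$ for all small $t$ of one sign. Then $\gamma$ is convex.*

**Proof.** Otherwise $\gamma(t)+\varepsilon t^2-bt$ has a local maximum at some $t_0$, for suitable $\varepsilon>0$ and $b$. Then $R(t)+(a+2\varepsilon t_0-b)t+\varepsilon t^2\le0$ for small $|t|$. The first condition forces the linear term to vanish, and the second gives a contradiction. $\Box$

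## 3 Radial charts and adapted functions

Until the end of Proposition 3.3, we assume that $\varphi\in\mathcal C(0)$, that $\varphi(0)=0$, and that $0$ is a sharp minimizer. By (2.1) with $z=0$, there is $c>0$ such that
$$\langle p,x\rangle\ge\varphi(x)-\kappa\|x\|^2\ge c\|x\|\qquad\text{for all small $x$ and all }p\in\partial\varphi(x).\tag{3.1}$$
For a convex function $\rho$ that is differentiable at $x\neq0$, set
$$D_\rho(x,h):=\rho(x+h)-\rho(x)-\langle\nabla\rho(x),h\rangle,\qquad \mathbf q_\rho(x,v):=\liminf_{t\to0^+,\,v'\to v}\frac{D_\rho(x,tv')}{t^2},$$
$$\mathcal Q_\rho(x,p,v):=\langle\nabla\rho(x),v\rangle\langle p,v\rangle+\langle p,x\rangle\,\mathbf q_\rho(x,v).$$

**Definition 3.1.** Let $\rho:\mathbb X\to[0,\infty)$ be convex, Lipschitz and $C^1$ off the origin, with $\rho(0)=0$. We say that $\rho$ is *adapted* to $\varphi$ if there is $m>0$ such that
$$\max\{\mathcal Q_\rho(x,p,v),\mathcal Q_\rho(x,p,-v)\}\ge m\tag{3.2}$$
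for all small $x\ne0$, all $p\in\partial\varphi(x)$ and all unit vectors $v$.

**Proposition 3.1.** *If $\rho$ is adapted to $\varphi$ and $M>2\kappa/m$, then $G(x):=x/(1+M\rho(x))$ is a convexifying chart for $\varphi$.*

**Proof.** Put $w:=1+M\rho$. For $x\ne0$,
$$w(x)\nabla G(x)h=h-\langle\nabla w(x),h\rangle G(x).\tag{3.3}$$
Hence $\nabla G(x)\to I=\nabla G(0)$ as $x\to0$, and $G$ is a $C^1$ diffeomorphism of a neighborhood $U$ of $0$ onto a ball. Shrinking both, we may assume that (2.1), (3.1) and (3.2) hold on $U$, together with $w\le2$ and $0\le\langle\nabla w(x),x\rangle<1$.

We verify the hypothesis of Lemma 2.2 for $F:=\varphi\circ G^{-1}$ along every line. At the origin it holds with $a=0$. Consider a point $y=G(x)\ne0$ and a direction $k\ne0$, and take $p\in\partial\varphi(x)$. After multiplying $k$ by a nonzero scalar, $v:=\nabla G(x)^{-1}k$ is a unit vector with $\mathcal Q_\rho(x,p,v)\ge m$.

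Let $q:=p\circ\nabla G(x)^{-1}$ and $\theta:=\langle q,G(x)\rangle$. Formula (3.3) with $h=x$ gives
$$\theta=\frac{\langle p,x\rangle}{1-\langle\nabla w(x),x\rangle/w(x)}\ge\langle p,x\rangle.$$
Now let $h:=G^{-1}(y+tk)-x$, so that $h/t\to v$ as $t\to0$. By (3.3),
$$w(x+h)\,tk=h-\big(w(x+h)-w(x)\big)G(x)=w(x)\nabla G(x)h-MD_\rho(x,h)G(x).$$
Applying $q$ and using (2.1), we obtain
$$F(y+tk)-F(y)-t\langle q,k\rangle\ge\frac{M}{w(x+h)}\Big[\big(\rho(x+h)-\rho(x)\big)\langle p,h\rangle+\theta D_\rho(x,h)\Big]-\kappa\|h\|^2.$$
Since $D_\rho\ge0$, the right-hand side is at least $-Ct^2$. After division by $t^2$, its lower limit as $t\to0^+$ is at least $Mm/2-\kappa>0$. So $F$ is convex. $\Box$

The first term of $\mathcal Q_\rho$ can be negative. Thus $\rho$ must be strongly curved in each direction in which its gradient differs much from $p$. We give two constructions.

The first uses a one-sided version of the centroid bodies of Lutwak and Zhang [12]. Inequality (3.5) below is a weighted variant of the bound $\sqrt{n(n+2)}$ of Kannan, Lovász and Simonovits [11] for the radius of an isotropic convex body.

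**Proposition 3.2.** *Let $\mathbb X=\mathbb R^n$, $P:=\partial\varphi(0)$ and $\nu:=(n+1)^2+1$. Then the following function is adapted to $\varphi$:*
$$\rho(x):=\Big(\int_P[\langle z,x\rangle]_+^{\nu}\,dz\Big)^{1/\nu}.\tag{3.4}$$

**Proof.** Sharpness gives $0\in\operatorname{int}P$. So $\rho$ is sublinear, and it is positive and $C^2$ off the origin. In particular $\mathcal Q_\rho$ is continuous, and it is positively homogeneous of degree zero in $x$.

Suppose that $x_i\to0$, $x_i/\|x_i\|\to u$, $p_i\in\partial\varphi(x_i)$ and $p_i\to p$. Then $p\in P$, and (3.1) yields
$$\langle p,u\rangle=\sigma:=\max_{z\in P}\langle z,u\rangle>0.$$
By compactness, it suffices to prove $\mathcal Q_\rho(u,p,v)>0$ for such $u,p$ and every $v\ne0$.

Equip $P$ with the probability density proportional to $[\langle z,u\rangle]_+^\nu$. Put $\xi(z):=\langle z,v\rangle/\langle z,u\rangle$, $\xi_0:=\xi(p)$ and $\zeta:=\xi-\xi_0$. Differentiating (3.4) gives
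$$\langle\nabla\rho(u),v\rangle=\rho(u)\,\mathbb E\xi,\qquad 2\mathbf q_\rho(u,v)=(\nu-1)\rho(u)\operatorname{Var}\xi.$$

For $a\in\mathbb R$, the function $H:=(\zeta-a)^2[\langle \cdot,u\rangle]_+^{\nu+1}$ extends to a nonnegative $C^1$ function on $\mathbb R^n$. Since $p+t(P-p)\subseteq P$ for $0\le t\le1$,
$$t^n\int_PH(p+t(z-p))\,dz\le\int_PH(z)\,dz.$$
Differentiation at $t=1$ gives $\int_P\big(nH+\langle\nabla H,z-p\rangle\big)\,dz\ge0$.

In the direction $z-p$, the derivative of $\zeta$ is $\sigma\zeta/\langle z,u\rangle$, and that of $\langle z,u\rangle$ is $\langle z,u\rangle-\sigma\le0$. Using also $\langle z,u\rangle\le\sigma$ in the term $nH$, we get
$$n\,\mathbb E(\zeta-a)^2+2\,\mathbb E[\zeta(\zeta-a)]\ge0.$$
The choice $a=(1+1/n)\mathbb E\zeta$ yields
$$(\mathbb E\xi-\xi_0)^2\le n(n+2)\operatorname{Var}\xi.\tag{3.5}$$
As $\nu-1=n(n+2)+1$, it follows that
$$\frac{2\mathcal Q_\rho(u,p,v)}{\sigma\rho(u)}=2\xi_0\mathbb E\xi+(\nu-1)\operatorname{Var}\xi\ge\xi_0^2+\mathbb E(\xi^2)>0.\qquad\Box$$

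In infinite dimensions neither Lebesgue measure nor compactness is available. We average Moreau envelopes over their parameter instead.

**Proposition 3.3.** *If $\mathbb X$ is smooth 2-convex, then there is a function adapted to $\varphi$.*

**Proof.** *Step 1: construction.* By (2.1) and (2.2), the function $\varphi+(\kappa/\alpha)\|\cdot\|^2$ is convex near $0$, and
$$\xi:=p+(2\kappa/\alpha)\|x\|j(x)$$
is a subgradient of it at $x$ whenever $p\in\partial\varphi(x)$. After multiplying $\varphi$ by a positive constant, we may assume that both $\varphi$ and this function are $1$-Lipschitz on a ball around $0$. In particular $c\le1$. Extend the latter function from the ball to a convex $1$-Lipschitz function $\psi$ on $\mathbb X$. Then $\psi\ge\psi(0)=0$.

Put $u(x,0):=\psi(x)$ and
$$u(x,\lambda):=\lambda+\min_y\Big\{\psi(y)+\frac{\|x-y\|^2}{2\lambda}\Big\}\qquad(\lambda>0).$$
The function $u$ is continuous and jointly convex. By reflexivity the minimum is attained, and any minimizer satisfies $\|x-y\|\le\lambda$. Freezing this $y$ gives a Fréchet differentiable majorant that touches $u$ at $(x,\lambda)$. Being convex, $u$ is therefore Fréchet differentiable, hence $C^1$, for $\lambda>0$. Moreover,
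$$\|\nabla_xu\|\le1,\qquad \tfrac12\le\partial_\lambda u\le1.$$
Define
$$\eta:=\frac{\alpha c^3}{200},\qquad\rho(x):=\int_0^\infty u(x,s\eta\|x\|)\,e^{-s}ds.$$
This function is nonnegative, convex and Lipschitz. It vanishes at $0$ and is $C^1$ elsewhere.

*Step 2: a lower bound for $D_\rho$.* Fix $p\in\partial\varphi(x)$, with $x\ne0$ so small that $\|\xi-p\|\le\eta$, and put $\lambda:=\eta\|x\|$. Define
$$U(s):=u(x,s\lambda),\qquad(\xi_s,b_s):=\nabla u(x,s\lambda)\qquad(s>0),$$
$$\xi_s:=\xi,\qquad b_s:=1-\tfrac12\|\xi\|^2,\qquad U(s):=\psi(x)+s\lambda b_s\qquad(s\le0).$$
For all $s\in\mathbb R$, $h\in\mathbb X$ and $\mu>0$,
$$u(x+h,\mu)\ge U(s)+\langle\xi_s,h\rangle+b_s(\mu-s\lambda).\tag{3.6}$$
For $s>0$ this is the convexity of $u$. For $s\le0$ it follows by inserting $\psi(y)\ge\psi(x)+\langle\xi,y-x\rangle$ in the definition of $u$.

Taking $h=0$ shows that $U$ is convex on $\mathbb R$, with slopes $\lambda b_s$. So $b_s$ is nondecreasing, with values in $[\frac12,1]$. For $\delta\ge0$ we deduce
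$$U(s-\delta)\ge U(s)-\delta\lambda b_s,\qquad\int_0^\infty(b_s-b_{s-\delta})\,ds\le\frac\delta2.$$

Let $h$ be small, let $s>0$, and put $\lambda':=\eta\|x+h\|$. Applying (3.6) with $(s-\delta,s\lambda')$ in place of $(s,\mu)$ gives
$$u(x+h,s\lambda')-U(s)\ge\langle\xi_{s-\delta},h\rangle+sb_s(\lambda'-\lambda)-(b_s-b_{s-\delta})\big(\delta\lambda+s\eta\|h\|\big).$$
Set $\bar\xi:=\int_0^\infty\xi_se^{-s}ds$ and $\beta:=\int_0^\infty sb_se^{-s}ds\in[\frac12,1]$. Then
$$\nabla\rho(x)=\bar\xi+\eta\beta j(x),\qquad\int_0^\infty\xi_{s-\delta}e^{-s}ds=\bar\xi+(1-e^{-\delta})(\xi-\bar\xi).$$
We integrate the last inequality against $e^{-s}ds$ and use $e^{-s}\le1$ and $se^{-s}\le1$. The result is
$$D_\rho(x,h)\ge(1-e^{-\delta})\langle\xi-\bar\xi,h\rangle-\frac{\eta\delta}2\big(\delta\|x\|+\|h\|\big)+\frac\eta2D_{\|\cdot\|}(x,h).\tag{3.7}$$

*Step 3: verification of (3.2).* Decompose any vector as $h=ax+h^\perp$ with $\langle j(x),h^\perp\rangle=0$. For small $h$ we have $D_{\|\cdot\|}(x,h)=\|x+h\|-(1+a)\|x\|$, while (2.2) at the point $(1+a)x$ gives $\|x+h\|^2-(1+a)^2\|x\|^2\ge\alpha\|h^\perp\|^2$. Hence
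$$\|x\|\,\mathbf q_{\|\cdot\|}(x,v)\ge\frac\alpha2\|v^\perp\|^2.$$

Let $\|v\|=1$, with the sign chosen so that $d:=\langle\xi-\bar\xi,v\rangle\ge0$. In (3.7) take $h=tv'$ and $\delta=2td/(c\|x\|)$. Since $\eta\le c/4$, we obtain
$$c\|x\|\,\mathbf q_\rho(x,v)\ge2d^2-\frac{2\eta}cd^2-\eta d+\frac{c\alpha\eta}4\|v^\perp\|^2\ge d^2-\eta^2+\frac{c\alpha\eta}4\|v^\perp\|^2.$$
Put $A:=\langle p,v\rangle$. Then $\langle\nabla\rho(x),v\rangle=A-d+e$ with $|e|\le2\eta$, so
$$\langle\nabla\rho(x),v\rangle A\ge\tfrac12A^2-\tfrac12(d-e)^2\ge\tfrac12A^2-d^2-4\eta^2.$$
Adding these estimates and using (3.1), we find
$$\mathcal Q_\rho(x,p,v)\ge\frac{c\alpha\eta}4\big(A^2+\|v^\perp\|^2\big)-5\eta^2.$$
Finally, $v-v^\perp$ is a multiple of $x$, so (3.1) gives $c\|v-v^\perp\|\le|A|+\|v^\perp\|$. Thus $c\le|A|+2\|v^\perp\|$, and $A^2+\|v^\perp\|^2\ge c^2/5$. By the choice of $\eta$, (3.2) holds with $m=5\eta^2$. $\Box$

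When there is a common descent direction, the familiar device of bending the coordinates quadratically is enough.

**Lemma 3.1.** *Let $\mathbb X$ be smooth 2-convex, $\varphi\in\mathcal C(0)$ and $e\in\mathbb X$. Suppose that every $x$ near $0$ either is a local minimizer of $\varphi$ or admits $p\in\partial\varphi(x)$ with $\langle p,e\rangle\le-1$. Then the local inverse of $\Phi(y):=y-(4\kappa/\alpha)\|y\|^2e$ is a convexifying chart.*

**Proof.** The mapping $\Phi$ is $C^1$ with $\nabla\Phi(0)=I$, so it is $2$-Lipschitz near $0$. If $\Phi(y)$ admits such a $p$, then (2.1) and (2.2) give, for small $k$,
$$\varphi(\Phi(y+k))-\varphi(\Phi(y))-\langle p,\nabla\Phi(y)k\rangle\ge4\kappa\|k\|^2-4\kappa\|k\|^2=0.$$
Otherwise $y$ is a local minimizer of $\varphi\circ\Phi$. So Lemma 2.2 applies along every line. $\Box$

## 4 Main results

We begin with isolated solutions.

**Theorem 4.1.** *Let $\mathbb X$ be smooth 2-convex and $\varphi\in\mathcal C(\bar x)$. The following are equivalent:*

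(i) *$\bar x$ is an isolated solution of $\varphi(x)\le0$, and the inequality has a local error bound at $\bar x$;*

(ii) *$\varphi=F\circ G$ near $\bar x$, where $G$ is a convexifying chart, $F(0)=0$ and $0\in\operatorname{int}\partial F(0)$.*

*If $\mathbb X=\mathbb R^n$ and (i) holds, one may take the $C^{1,1}$ chart*
$$G(x)=\frac{x-\bar x}{1+M\big(\int_{\partial\varphi(\bar x)}[\langle z,x-\bar x\rangle]_+^{\nu}\,dz\big)^{1/\nu}},\qquad\nu=(n+1)^2+1,$$
*for any sufficiently large $M$.*

**Proof.** Assume $\bar x=0$. Statement (i) says that $\varphi(0)=0$ and that $0$ is a sharp minimizer. Sharpness is invariant under $C^1$ diffeomorphisms, and for convex $F$ it means $0\in\operatorname{int}\partial F(0)$. The equivalence thus follows from Propositions 3.1 and 3.3.

In $\mathbb R^n$ we use Proposition 3.2 instead. Since $\nabla^2\rho(x)=O(1/\|x\|)$, the second derivative of $G$ is bounded on a punctured ball, so $\nabla G$ is Lipschitz. $\Box$

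*Remark 4.1.* In a Hilbert space, every continuous weakly convex function $f-\kappa\|\cdot\|^2$, with $f$ convex, belongs to $\mathcal C(\bar x)$. Near a sharp minimizer it is therefore hidden convex in the sense of [8].

The restriction on the space cannot be removed.

**Theorem 4.2.** *Let $\mathbb X=L^r(\mu)$ be infinite-dimensional, with $1<r<\infty$. The following are equivalent:*

(i) *$r\le2$;*

(ii) *every $\varphi\in\mathcal C(0)$ for which $0$ is an isolated solution with a local error bound has a regular representation at $0$.*

We shall place kinks so that a convex function carrying them must grow too much along a bounded martingale. Testing uniform convexity by martingales is an idea of Enflo [7] and Pisier [16]. The additional difficulty here is that the kinks must be placed before the chart is known. The next lemma deals with this.

**Lemma 4.1.** *Let $k\in\mathbb N$, $\varepsilon:=1/(12k^{1/r})$, $m\ge0$ and $N:=k^m$. Give $\mathbb R^N$ the $\ell^r$-norm and its standard basis $(e_i)$. There are pairwise disjoint closed sets $A_1,\dots,A_N\subseteq\mathbb R^N$ with the following property.*

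*Let $Q=y+12^m[-1,1]^N$, and let $\Psi:Q\to\mathbb R^N$ be such that $\Psi-I$ is $\varepsilon$-Lipschitz. Let $H:Q\to\mathbb R$ be convex and satisfy*
$$H(z+e_i)+H(z-e_i)-2H(z)\ge2\quad\text{whenever }[z-e_i,z+e_i]\subseteq\Psi^{-1}(A_i).\tag{4.1}$$
*Then some finitely valued random vector $Y\in Q$ has $\mathbb EY=y$ and $\mathbb EH(Y)\ge H(y)+N$.*

**Proof.** For $m=0$ take $A_1=\mathbb R$ and $Y=y\pm1$. Assume the assertion for $m$, and put $\Delta:=12^m$. Write $x\in\mathbb R^{kN}$ in blocks $x^1,\dots,x^k\in\mathbb R^N$, and define
$$D(x^j):=\frac{\mathbf d(x^j,8\Delta\mathbb Z^N)}{\Delta N^{1/r}},$$
$$A_{j,i}:=\{x:\ D(x^l)\ge3\text{ for all }l<j,\ \ D(x^j)\le2,\ \ x^j\in A_i\}.$$
These sets are closed and pairwise disjoint. We attach $A_{j,i}$ to the $i$th coordinate of the $j$th block.

Let $Q=y+12\Delta[-1,1]^{kN}$, $\Psi$ and $H$ be given. By rounding each coordinate at random, choose a finitely valued $\xi\in8\Delta[-1,1]^{kN}$ with $\mathbb E\xi=0$ and $\Psi(y)+\xi\in8\Delta\mathbb Z^{kN}$. Put $Y_0:=y+\xi$, so that $\mathbb EH(Y_0)\ge H(y)$. For $z\in Q$,
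$$\|\Psi(z)-\Psi(y)-(z-y)\|\le12\varepsilon\Delta(kN)^{1/r}=\Delta N^{1/r},$$
and consequently
$$\big|D(\Psi(z)^l)-D((z-Y_0)^l)\big|\le1\qquad(1\le l\le k).\tag{4.2}$$

We construct a martingale $Y_0,\dots,Y_k$ such that $(Y_j-Y_0)^l$ lies in $\{\pm4\Delta\}^N$ for $l\le j$ and vanishes for $l>j$. All such points belong to $Q$.

Given $Y_0,\dots,Y_{j-1}$, let $Q'$ be the cube obtained from $Y_{j-1}$ by varying each coordinate of block $j$ by at most $\Delta$. By (4.2), every $z\in Q'$ satisfies $D(\Psi(z)^l)\ge3$ for $l<j$ and $D(\Psi(z)^j)\le2$. So the induction hypothesis applies to $H|_{Q'}$ and the $j$th block of $\Psi|_{Q'}$. It provides a mean-zero step within $Q'$ that raises the conditional expectation of $H$ by at least $N$.

A further conditionally mean-zero step brings each coordinate of the increment in block $j$ to $\pm4\Delta$. By Jensen's inequality, this does not lower the expectation of $H$. This defines $Y_j$, and $Y:=Y_k$ satisfies $\mathbb EH(Y)\ge H(y)+kN$. $\Box$

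*Proof of Theorem 4.2.* Theorem 4.1 gives (i)$\Rightarrow$(ii). Let $r>2$, and fix $k$ with $k^{1-2/r}>576$. Disjointly supported unit vectors of $\mathbb X$ and their norming functionals provide, for each $N$, a linear isometry $J_N:\ell^r_N\to\mathbb X$ and a norm-one operator $P_N:\mathbb X\to\ell^r_N$ with $P_NJ_N=I$.

For $m\ge1$, take $N=k^m$ and the sets $A_i$ of Lemma 4.1, and put $\tau_m:=24^{-m}k^{-m/r}$. Choose smooth functions $\chi_i:\mathbb R^N\to[0,1]$ with disjoint compact supports such that $\chi_i=1$ on $\{x\in\tau_mA_i:\|x\|\le1\}$. Set
$$b_m(x):=\delta_m^2\sum_{i=1}^N\chi_i(x)\sin(x_i/\delta_m).$$
Since the supports are disjoint, we can choose $0<\delta_m\le\tau_m/100$ so small that $b_m$, $\nabla b_m$ and $\nabla^2b_m$ are bounded in norm by $2$. Define
$$\varphi(x):=\|x\|+\sum_{m\ge1}2^{-m}|b_m(P_{k^m}x)|.$$
This is the norm of $\mathbb X\oplus_1\ell^1$ composed with a mapping that has a Lipschitz derivative. Thus $\varphi\in\mathcal C(0)$, $\mathbf S_\varphi=\{0\}$, and the error bound holds with constant $1$.

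Suppose that $\varphi$ has a regular representation. By Lemma 2.1 it has a convexifying chart, with inverse $\Phi$. On some ball around $0$, the function $F:=\varphi\circ\Phi$ is convex and $L$-Lipschitz, and $\Phi-I$ is $\varepsilon$-Lipschitz.

Take $m$ large and omit the subscripts on $J,P,\tau,\delta$. On $Q:=12^m[-1,1]^N$ we have $\|\tau Jz\|\le2^{-m}$, so we may define
$$\Psi(z):=\tau^{-1}P\Phi(\tau Jz),\qquad H(z):=2^{m+5}\tau^{-2}F(\tau Jz).$$
Then $\Psi-I$ is $\varepsilon$-Lipschitz and $\|\tau\Psi\|\le1$.

To check (4.1), let $[z-e_i,z+e_i]\subseteq\Psi^{-1}(A_i)$, and consider the convex function $\gamma(t):=F(\tau Jz+tJe_i)$ on $[-\tau,\tau]$. The $m$th summand of $\varphi$ contributes
$$2^{-m}\delta^2|\sin(\omega(t)/\delta)|$$
to $\gamma$, where $\omega(t)$ is the $i$th coordinate of $P\Phi(\tau Jz+tJe_i)$. The function $\omega$ is $C^1$ and $\omega'\ge1/2$. So the sine has at least $\tau/(2\pi\delta)-1\ge\tau/(8\delta)$ zeros in $[-\tau/2,\tau/2]$. At each of them, the derivative of this contribution jumps upward by at least $2^{-m}\delta$.

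The rest of $\gamma$ is a continuous convex function composed with a $C^1$ curve, so its right derivative is nowhere smaller than its left derivative. Since $\gamma$ is convex,
$$\gamma(\tau)+\gamma(-\tau)-2\gamma(0)=\int_{-\tau}^{\tau}(\tau-|t|)\,d\gamma'(t)\ge\frac\tau2\cdot\frac\tau{8\delta}\cdot2^{-m}\delta=2^{-m-4}\tau^2.$$
This proves (4.1). Lemma 4.1 now yields
$$k^m\le\mathbb EH(Y)-H(0)\le2^{m+5}\tau^{-2}L\,2^{-m}=32L\,(576\,k^{2/r})^m,$$
which is false for large $m$. $\Box$

We turn to solutions that need not be isolated. An error bound says nothing about the negative values of $\varphi$, so the function to be represented is the residual $[\varphi]_+$.

**Theorem 4.3.** *Let $\mathbb X=\mathbb R^n$, and let $\varphi\in\mathcal C(\bar x)$ have a local error bound at $\bar x\in S:=\mathbf S_\varphi$. Let $\mathcal E$ consist of all $\tilde\varphi\in\mathcal C(\bar x)$ whose solution set agrees with $S$ near $\bar x$ and which have a local error bound at $\bar x$. The following are equivalent:*

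(i) *$\mathbf T^{\mathbf B}(S,\bar x)$ is $\{0\}$ or has nonempty interior;*

(ii) *$[\tilde\varphi]_+$ has a convexifying chart of class $C^{1,1}$ for every $\tilde\varphi\in\mathcal E$;*

(iii) *$[\tilde\varphi]_+$ has a regular representation at $\bar x$ for every $\tilde\varphi\in\mathcal E$.*

**Proof.** Write $T_x:=\mathbf T^{\mathbf B}(S,x)$. The implication (ii)$\Rightarrow$(iii) is trivial.

(i)$\Rightarrow$(ii). Let $\psi:=[\tilde\varphi]_+$, so that $\psi\ge c\,\mathbf d(\cdot,S)$ near $\bar x$ for some $c>0$. If $T_{\bar x}=\{0\}$, then $\bar x$ is isolated in $S$ and Theorem 4.1 applies.

Otherwise choose $e$ with $\mathbf B(e,2/c)\subseteq T_{\bar x}$. Let $x\notin S$ be close to $\bar x$ and let $p\in\partial\psi(x)$. Taking for $z$ in (2.1) a nearest point of $S$ gives $\|p\|\ge c-\kappa\,\mathbf d(x,S)$. Hence any cluster point $\bar p$ of such subgradients, as $x\to\bar x$, has $\|\bar p\|\ge c$. It belongs to $\partial\psi(\bar x)$, so it is nonpositive on $T_{\bar x}$, and therefore $\langle\bar p,e\rangle\le-2$.

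It follows that $\langle p,e\rangle\le-1$ whenever $x\notin S$ is sufficiently close to $\bar x$. The points of $S$ near $\bar x$ minimize $\psi$, so Lemma 3.1 provides a smooth convexifying chart.

(iii)$\Rightarrow$(i). By Lemma 2.1, $\psi:=[\varphi]_+$ has a convexifying chart $G$ from a neighborhood $U$ of $\bar x$ onto a ball. We may assume that (2.1) holds for $\psi$ on $U$, and that $c\,\mathbf d(\cdot,S)\le\psi\le L\,\mathbf d(\cdot,S)$ there, with $0<c\le L$. The set $C:=G(S\cap U)$ is convex and $T_{\bar x}=\mathbf T^{\mathbf B}(C,0)$. Suppose that (i) fails. Then $0<\dim C<n$.

Let $S^\circ$ be the set of $x\in S\cap U$ for which $T_x$ is a linear subspace. This definition involves no chart, and $S^\circ=G^{-1}(\operatorname{ri}C)$. Every neighborhood of $\bar x$ thus contains uncountably many points of $S^\circ$. Near each $x\in S^\circ$ the set $S$ is a $C^1$ manifold, so
$$c\,\mathbf d(h,T_x)\le\psi'(x;h)\le L\,\mathbf d(h,T_x).$$
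In particular,
$$a_\psi(x):=\sup_{h\notin T_x}\frac{\psi'(x;h)}{\psi'(x;-h)}\le\frac Lc.$$

We claim that if a nonnegative $\tilde\psi\in\mathcal E$ has a convexifying chart, say $\tilde\psi=\tilde F\circ\tilde G$, then $a_{\tilde\psi}$ is constant on $S^\circ$ near $\bar x$. Indeed, $\tilde G$ sends these points into the relative interior of the zero set of $\tilde F$. If $y$ is in that relative interior and $q\in\partial\tilde F(y)$, then $\langle q,\cdot-y\rangle$ is nonpositive on the zero set, hence vanishes on it. So $q$ is a subgradient at every zero of $\tilde F$, and $\partial\tilde F$ is constant on the relative interior. The functions $\tilde\psi'(x;\cdot)$, whose zero sets are the $T_x$, therefore differ only by linear isomorphisms. This proves the claim.

Now choose distinct points $x_i\in S^\circ\setminus\{\bar x\}$ converging to $\bar x$, unit vectors $h_i\perp T_{x_i}$, and $p_i\in\partial\psi(x_i)$ with $\langle p_i,h_i\rangle\ge c$. Fix $\lambda>L^2/c^2$ and define
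$$l_i(x):=\lambda\big(\langle p_i,x-x_i\rangle-(\kappa+1)\|x-x_i\|^2\big),\qquad\tilde\psi:=\max\{\psi,\ \sup_il_i\}.$$
The mapping $x\mapsto(l_i(x))_i\in\ell^\infty$ has a Lipschitz derivative, so $\tilde\psi\in\mathcal C(\bar x)$. By (2.1),
$$l_i(x)\le\lambda\big(\psi(x)-\|x-x_i\|^2\big)\qquad(x\in U).$$
Hence $\psi\le\tilde\psi\le\lambda\psi$ on $U$, and $\tilde\psi\in\mathcal E$.

The same estimate shows that, near any $x\in S^\circ\setminus\{\bar x\}$, all $l_i$ with $x_i\ne x$ are negative. If $x$ is none of the $x_i$, we get $a_{\tilde\psi}(x)=a_\psi(x)\le L/c$. At $x_i$ we get $\tilde\psi'(x_i;h_i)\ge\lambda c$ and $\tilde\psi'(x_i;-h_i)\le L$, so $a_{\tilde\psi}(x_i)>L/c$. By the claim and Lemma 2.1, $\tilde\psi$ has no regular representation, contrary to (iii). $\Box$

For a convex inequality, the condition $\inf_{\|h\|=1}\varphi'(\bar x;h)\ne0$ characterizes stability of the local error bound under small perturbations [18, Theorem 3.3]; see [15] for the dual form. The same condition decides whether first-order data guarantee a regular representation.

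**Theorem 4.4.** *Let $\mathbb X$ be a Hilbert space and let $\sigma:\mathbb X\to\mathbb R$ be continuous and sublinear. Every $\varphi\in\mathcal C(0)$ with $\varphi'(0;\cdot)=\sigma$ has a regular representation at $0$ if and only if $\inf_{\|h\|=1}\sigma(h)\ne0$.*

**Proof.** If the infimum is positive, then $0$ is a sharp minimizer by (2.1), and Theorem 4.1 applies to $\varphi-\varphi(0)$. If it is negative, choose $e$ with $\sigma(e)<-1$. Lemma 3.1 then applies, because $\varphi'(\cdot\,;e)$ is upper semicontinuous.

If the infimum is zero, take $\varphi:=\sigma-\|\cdot\|^2$. In a regular representation, $\sigma\ge0$ and the surjectivity of $\nabla G(0)$ would give $F'(G(0);\cdot)\ge0$. Then $0$ would be a local minimizer of $\varphi$. But for every $t>0$ there is a unit vector $h$ with $\sigma(h)<t$, and then $\varphi(th)<0$. $\Box$

Four examples mark the limits of these theorems. In each of them we use Lemma 2.1 to pass from a regular representation to a chart.

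**Example 4.1** (the chart cannot be $C^2$). Let $\varphi(x):=|x|-x^2$ on $\mathbb R$. The inverse of a $C^2$ chart has the form $\Phi(y)=y+by^2+o(y^2)$, so
$$\varphi(\Phi(y))=|y|+(b\operatorname{sgn}y-1)y^2+o(y^2).$$
Convexity would force $\varphi(\Phi(y))\ge|y|$, hence both $b\ge1$ and $b\le-1$.

**Example 4.2** (a Hölder derivative of $g$ is not enough). For $k\in\mathbb N$ let $s(x):=x^{2k+1}\sin(x^{-k})$, with $s(0):=0$. Its derivative is locally Hölder with exponent $k/(k+1)$, and $\varphi(x):=|x|+|s(x)|$ has a sharp minimizer at $0$.

At $x_i:=(i\pi)^{-1/k}$, for large $i$, the ratio of the right to the left derivative of $\varphi$ is $(i\pi+k)/(i\pi-k)$. A chart preserves these ratios, and their product diverges. For a convex function with a sharp minimizer at $0$ the product would be finite, because just to the right of $0$ its slopes are monotone and lie between two positive constants.

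**Example 4.3** (an error bound with exponent $1/2$ is not enough). Let
$$\varphi(x):=\max\{2x_1^2-x_2^2,\ 2x_2^2-x_1^2\}\ge\tfrac12\|x\|^2.$$
If $F=\varphi\circ G^{-1}$ were convex, then so would be $\varphi=\lim_{t\to0^+}t^{-2}F(t\,\cdot)$. However, $\varphi(1,x_2)=2-x_2^2$ for $|x_2|\le1$.

**Example 4.4** (a line of solutions). Near the origin, $\varphi(x):=\max\{(1+x_1)x_2,\,-x_2\}$ is nonnegative, has the solution set $\{x_2=0\}$, and has an error bound. Here $f$ is polyhedral and $g$ is quadratic. Since $a_\varphi(x_1,0)=1+x_1$ for $x_1\ge0$, the claim in the proof of Theorem 4.3 rules out a regular representation.

## 5 Conclusions

For inner mappings with a Lipschitz derivative on a smooth 2-convex space, a local error bound at an isolated solution already implies that the inequality has a metrically regular representation. Among the infinite-dimensional spaces $L^r$, $1<r<\infty$, this happens precisely for $r\le2$. In $\mathbb R^n$, the Bouligand tangent cone decides whether the conclusion holds for all residuals with a given solution set.

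Three questions are not settled here. The first is whether $C^{1,1}$ charts exist in infinite-dimensional Hilbert spaces. The second is whether Hölder error bounds with exponent in $(1/2,1)$ suffice. The third is whether the conclusion of Theorem 4.1 characterizes the spaces with an equivalent norm whose modulus of convexity has power type 2. That condition also appears in the study of convex images of small balls under smooth maps [3]; see [5] for the renorming background.
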